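\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xspace}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\lcl}{\textsf{LCL}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\A}{\mathcal A}
\newcommand{\sinn}{\Sigma_{\mathrm{in}}}
\newcommand{\sout}{\Sigma_{\mathrm{out}}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\hv}{\operatorname{hv}}
\newcommand{\ID}{\operatorname{ID}}
\newcommand{\poly}{\operatorname{poly}}

\title{\bf Exponential Speedup Over Locality in \mpc\\ on Forests of Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

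\begin{document}
\maketitle

\begin{abstract}
Balliu, Brandt, Fischer, Latypov, Maus, Olivetti and Uitto proved that a Locally Checkable Labeling (\lcl) problem with \local complexity $T$ on trees of \emph{constant degree} can be solved on constant-degree forests in $O(\log T)$ rounds of low-space Massively Parallel Computation (\mpc), with linear global memory. We remove the degree bound. Our theorem covers every node-edge-checkable problem with finitely many labels, where the constraint at a node may be any condition on how often each label occurs around it. It holds for both deterministic and randomized algorithms, the global memory stays linear, and the algorithms stay component-stable. No hidden constant depends on the degree. Local computation is unrestricted, and our algorithms are non-uniform.

The proof does not use a classification of distributed complexities. We run a given \local algorithm on virtual trees in which large neighborhoods have short descriptions, and then transfer its output to the input forest. We also show that, under the 1 vs.\ 2 cycle conjecture, the speedup is optimal for deterministic component-stable algorithms, up to a polynomial change in the number of nodes.
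\end{abstract}

\section{Introduction}

A standard target in the low-space Massively Parallel Computation (\mpc) model is to solve a graph problem in $O(\log T)$ rounds, where $T$ is its complexity in the \local model. Graph exponentiation~\cite{LW10} meets this target when every radius-$T$ neighborhood fits on one machine and the system can store all these neighborhoods at once. Either condition can fail on a tree.

Balliu et al.~\cite[Theorem~1.1]{BBF22} met the target for all Locally Checkable Labeling (\lcl) problems on forests, using only linear global memory. By definition, an \lcl lives on graphs of constant maximum degree, and their proof depends on this. We show that the conclusion holds without it.

\begin{framed}
\centering
On forests of \emph{any} degree, a node-edge-checkable problem with finitely many labels and \local complexity $T$ has a non-uniform low-space \mpc algorithm with $O(\log T)$ rounds and linear global memory.
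\end{framed}

\paragraph{Why arbitrary degrees?}
The concrete problems behind this line of research, such as coloring, maximal independent set (MIS), matching and ruling sets, are usually posed without a degree bound. Their \mpc algorithms on forests have been designed problem by problem~\cite{GGJ20,FGG23,GLMPU23,BLMU26}. A general simulation is not obvious even for constant $T$, because every node of a star sees the whole input after two rounds.

\paragraph{The \mpc Model.}
Fix a constant $\delta\in(0,1)$. The input is an $n$-node forest of maximum degree $\Delta$, with IDs from $[N]$, where $n\le N=\poly(n)$. It is spread over $O(n^{1-\delta})$ machines, each with $O(n^\delta)$ words of $O(\log n)$ bits, so the global memory is $O(n)$ words. In a round, each machine computes on its data and then sends and receives $O(n^\delta)$ words. The edges of one node may occupy many machines.

As in~\cite{BBF22}, local computation is free. We use this freedom fully: a machine may apply any function to its data, and the function may depend on $n$ and $\Delta$. Such \emph{non-uniform} algorithms are also considered in~\cite{RVW18,GKU19,CDP21}. Some convention of this kind is needed, because we do not restrict the computational complexity of the constraints or of the \local algorithm.

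\subsection{The Distributed Complexity Landscapes}

On constant-degree trees, the deterministic complexity of an \lcl is $O(1)$, $\Theta(\log^*n)$, $\Theta(\log n)$ or $\Theta(n^{1/k})$ for an integer $k$. Randomness adds only the class $\Theta(\log\log n)$; see~\cite{BBF22} for references. The proof in~\cite{BBF22} treats these classes separately, and below the polynomial range it uses a known normal form for each.

We know of no such classification for unbounded degrees. Schmid~\cite{Sch26} shows that problems verifiable within constant radius can have complexity $\Theta(n^r)$ for any real $r\in(0,1]$. He recovers the polynomial gaps for a subclass, the locally finite labelings, and leaves the range below $\log n$ open. He also reduces that subclass, in $O(1)$ \local rounds, to problems of the form that we study.

\subsection{Our Contributions}

In a \emph{node-edge-checkable problem} (Definition~\ref{def:problem}), half-edges receive labels from a fixed finite set. Each edge constrains its two labels, and each node constrains the multiset of labels around it. Examples are $3$-coloring, MIS, maximal matching, $2$-ruling sets and sinkless orientation. Counting constraints, such as ``at most half of my neighbors have my color'', are also allowed.

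We give \local algorithms $n$ and $\Delta$ as upper bounds. A \local running time is required to hold, up to constant factors, for every polynomial ID space and, in the randomized case, for every inverse polynomial failure probability. In round bounds, $\log x$ means $\log_2(x+2)$.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a node-edge-checkable problem with finite label sets. Suppose that on trees it has deterministic \local complexity $f(n,\Delta)$ and randomized \local complexity $g(n,\Delta)$. Then, for every $\Delta<n$, non-uniform low-space \mpc algorithms solve $\Pi$ on forests
\begin{itemize}
\item deterministically in $O(\log f(n,\Delta))$ rounds, and
\item with high probability in $O(\log g(n,\Delta))$ rounds.
\end{itemize}
Both algorithms are component-stable and use $O(n)$ words of global memory. The hidden constants do not depend on $\Delta$.
\end{theorem}

On constant-degree trees, every \lcl can be put in node-edge-checkable form~\cite[Section~2.1]{BBF22}. The case $\Delta=O(1)$ of Theorem~\ref{thm:main} therefore gives the bounds of~\cite[Theorem~1.1]{BBF22}. For larger degrees, known \local algorithms yield new \mpc bounds.

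\begin{corollary}\label{cor:apps}
On forests of arbitrary degree, non-uniform component-stable low-space \mpc algorithms with $O(n)$ words of global memory compute, with high probability,
\begin{enumerate}
\item[(a)] a $2$-ruling set in $O(\log\log\log n)$ rounds;
\item[(b)] an MIS and a maximal matching in $O(\log\log\Delta+\log\log\log n)$ rounds.
\end{enumerate}
\end{corollary}

The round bound in (a) was recently obtained for graphs of low arboricity, but with $n^{1+\varepsilon}$ global memory~\cite{BLMU26}. For (b), the known linear-memory algorithms for arbitrary forests take $O(\log\log n)$ rounds~\cite{FGG23,GLMPU23}; our randomized bound is smaller whenever $\Delta=2^{\log^{o(1)}n}$. In that range the same round bound was known, deterministically and on general graphs, with $n^{1+\delta}$ global memory~\cite{CDP21}.

The deterministic part of Theorem~\ref{thm:main} has a conditional converse.

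\begin{theorem}\label{thm:converse}
Assume the 1 vs.\ 2 cycle conjecture for non-uniform algorithms, as stated in Section~\ref{sec:limits}. Suppose that a deterministic component-stable low-space \mpc algorithm with polynomially many machines solves a node-edge-checkable problem $\Pi$ on forests in $h(n,\Delta)\ge1$ rounds. Then, for every sufficiently large integer constant $c$, a deterministic \local algorithm solves $\Pi$ on trees with IDs from $[n^c]$ in $2^{O(h(n^c,\Delta))}$ rounds.
\end{theorem}

\paragraph{Additional observations.}
Balliu et al.~\cite{BBF22} ask whether their $O(\log n)$ bound for the classes $\Theta(n^{1/k})$ can be improved without refuting the conjecture. By Theorem~\ref{thm:converse}, deterministic component-stable algorithms cannot improve it for any problem in these classes.

Theorem~\ref{thm:main} needs some restriction on the form of the constraints. For arbitrary constraints of radius $3$ it is unconditionally false (Proposition~\ref{prop:radius}).

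\paragraph{Open Questions.}
We do not cover label sets that grow with $\Delta$, as in edge coloring. We also do not extend the component-unstable derandomization of~\cite[Theorem~1.2]{BBF22}. Finally, the algorithms of~\cite{BBF22} are explicit, while ours rely on exhaustive search. It would be useful to know for which constraints the local computation can be made efficient.

\subsection{Challenges \& Key Techniques}

\paragraph{Views that do not fit.}
Let $\A$ be the \local algorithm. Where views are small, we run $\A$ and keep its output. What remains lies near a small set of \emph{anchors}, and consists of a small subforest with shallow trees hanging from it. A hanging tree matters only through its \emph{type}, the set of labels that it permits at its top edge. We replace all trees hanging from a node by a smallest \emph{gadget} with the same types. The gadget may be huge, but it is canonical and so has a short name. After constantly many repetitions, all views have short descriptions. Replacing subtrees by others of the same type, and running an algorithm on the result, is an idea of Chang and Pettie~\cite{CP19}. They use it to lengthen paths; we use it to shorten descriptions.

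\paragraph{Randomness.}
If $\A$ is randomized, then types are random, and a gadget chosen according to them would depend on the random bits of $\A$. The guarantee of $\A$ would no longer apply. We instead choose the gadget according to the \emph{distribution} of the types, and then sample its random bits conditioned on the types that occurred. The vector of type counts has a Poisson multinomial distribution. Such distributions are approximately determined by a few parameter moments~\cite{DKT15,DKS16}, so the names remain short.

\paragraph{Linear memory.}
As in~\cite{BLMOU23,GLMPU23}, each node explores all directions except its heaviest one. This costs a factor $\poly(T)$ in memory. Following~\cite{BBF22,BLMOU23}, we pay for it by first shrinking the instance. We only remove small subtrees, which needs no symmetry breaking, and we treat long paths separately without overhead.

\subsection{Further Related Work}

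After~\cite{BBF22}, Balliu, Latypov, Maus, Olivetti and Uitto~\cite{BLMOU23} solved connectivity, rooting and all \lcl problems on forests of diameter $D$ in $O(\log D)$ rounds with linear memory. Gupta et al.~\cite{Gup23} extended this to dynamic programming, including trees of high degree. These bounds depend on the diameter and not on the locality of the problem. Grunau et al.~\cite{GLMPU23} solve $3$-coloring, MIS and maximal matching on arbitrary forests in $O(\log\log n)$ deterministic rounds with linear memory. Theorem~\ref{thm:main} gives that bound, non-uniformly, for every node-edge-checkable problem with $f=\poly\log n$. Theorem~\ref{thm:converse} adapts the sensitivity arguments of~\cite{GKU19,CDP21}.

\subsection{Outline}

Section~\ref{sec:prelim} contains definitions. Section~\ref{sec:high} treats polynomial running times as a warm-up, and Section~\ref{sec:local} contains the main argument. Section~\ref{sec:limits} proves the negative results. The appendices prove two lemmas on exploring forests and one on matching moments.

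\section{Definitions and Notation}\label{sec:prelim}

We assume throughout that $n$ is sufficiently large. The \emph{ball} $B(v,r)$ is the subtree induced by the nodes within distance $r$ of $v$. For an edge $uv$ of a forest $F$, the \emph{branch at $u$ through $v$} is the component of $v$ in $F-uv$, and $v$ is its \emph{top node}. We write $\beta(F)$ for the sum of the degrees of all nodes of degree at least $3$. This quantity is at most three times the number of leaves, and it does not increase when we pass to a subforest.

\subsection{\lcl Definitions}

A \emph{half-edge} is a pair of a node and an incident edge. The following is the usual node-edge formalism, without a degree bound.

\begin{definition}\label{def:problem}
A \emph{node-edge-checkable problem} consists of finite sets $\sinn$ and $\sout$, a map $\gamma\colon\sinn\to2^{\sout}$, a set $\mathcal E$ of two-element multisets over $\sout$, and an arbitrary set $\mathcal N$ of finite multisets over $\sout$ that includes the empty one. In an instance, each half-edge has an input from $\sinn$. A solution labels the half-edges from $\sout$ so that
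\begin{enumerate}
\item the labels at each node form a member of $\mathcal N$ (the \emph{node constraint});
\item the labels on each edge form a member of $\mathcal E$, and a half of the edge with input $\iota$ has a label in $\gamma(\iota)$ (the \emph{edge constraint}).
\end{enumerate}
\end{definition}

A \emph{radius-$T$ algorithm} maps $B(v,T)$, with its inputs, IDs and random strings, to labels for the half-edges at $v$. A \local algorithm with $T-1$ rounds gives such a map, with ports ordered by ID. The strings are independent and uniform. For fixed $n$ there are finitely many instances, so we may take the strings to have a fixed finite length, at an arbitrarily small cost in failure probability. For deterministic algorithms the length is zero.

The \emph{type} of the branch at $u$ through $v$ is the set of labels for the half-edge $(u,uv)$ that extend to a labeling satisfying all constraints in the branch and on $uv$. There are $q=2^{|\sout|}$ types. The \emph{profile} of a family of branches is the vector that counts its branches of each type.

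\subsection{Component-stability}

We use the definition of~\cite{CDP21}, as does~\cite{BBF22}. Nodes have \emph{names}, which are globally unique, and IDs, which need only be unique within a component. An algorithm is \emph{component-stable} if the output at $v$ is determined by $v$, its component with inputs and IDs, the values $n$ and $\Delta$, and the shared random seed. Names and other components may affect where data is stored, but not the output.

\subsection{Basic Primitives}

Sorting and prefix sums take $O(1)$ deterministic rounds and linear memory~\cite{GSZ11}. We use their standard consequences without comment: table look-ups, aggregation by key, copying intervals of a sorted table, and packing tasks of $O(n^{\delta/2})$ words onto machines. Each takes $O(1)$ rounds and memory proportional to its input and output.

Suppose that some half-edges at $v$ are labeled and that every other one has a type. A \emph{split} for $v$ specifies, for each type $\tau$ and each $\ell\in\tau$, how many half-edges of type $\tau$ receive $\ell$, in such a way that the node constraint holds. The possible splits depend only on $O(1)$ counts. We always take the lexicographically first split, and hand out its labels in the order of the neighbors' IDs. This takes $O(1)$ rounds, whatever the degree.

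\begin{lemma}\label{lem:thin}
Suppose that each of $O(n)$ items points to at most one other item. In $O(1)$ deterministic rounds and $O(n)$ words, we can select at least a quarter of the pointing items so that no selected item points to a selected item.
\end{lemma}
\begin{proof}
This is a standard use of conditional expectations; see, e.g.,~\cite{CC22}. Give the items pairwise independent bits from a seed of $O(\log n)$ bits. Select an item if its bit is $1$ and the bit of its target is $0$. In expectation, a quarter of the pointing items are selected. Fix $\lfloor(\delta/2)\log_2n\rfloor$ seed bits at a time, summing the conditional expectations of all candidates along a tree of machines with fan-in $n^{\delta/2}$.
\end{proof}

\section{The High Regime}\label{sec:high}

When $T$ is polynomial in $n$, we can afford $O(\log n)$ rounds, and tree contraction~\cite{MR89} suffices. This case is essentially known~\cite{BBF22,Gup23}. We include a proof that covers arbitrary node constraints and component-stability.

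\begin{lemma}\label{lem:high}
A node-edge-checkable problem can be solved on every forest that has a solution by a deterministic component-stable algorithm, in $O(\log n)$ rounds and $O(n)$ words.
\end{lemma}
\begin{proof}
A forest of any degree can be rooted within these bounds by a deterministic component-stable algorithm~\cite[Theorem~1.2]{BLMOU23}. Then repeat the following step. Every non-root node with one child points to its parent, and we splice out the nodes selected by Lemma~\ref{lem:thin}. Next we delete all childless non-root nodes. If $a$ non-root nodes have no child and $b$ have one, there are at most $2a+b$ non-root nodes, and we remove at least $a+b/4$. So $O(\log n)$ steps remove all of them. We keep a record of $O(1)$ words for each removal.

Let $\tau(v)$ be the type of the branch at the parent of $v$ through $v$. It is determined by the inputs on the parent edge and the profile of the children of $v$. During the contraction, each node stores the profile of its finished children. Each current edge stands for a path and stores the map that this path induces on types. Splicing composes such maps, and deleting a leaf increments one count. Undoing the contraction gives all the values $\tau(v)$.

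Each root now chooses its split. Each other node $v$ chooses, for every $\ell\in\tau(v)$, the first label for its half of the parent edge that is compatible with $\ell$ and admits a split. For every child $w$ of $v$, this defines a map from the label above $v$ to the label above $w$. A second contraction composes these maps along all paths from the roots, and gives a solution. The solution does not depend on the selections made by Lemma~\ref{lem:thin}.
\end{proof}

\section{The Local Regime}\label{sec:local}

In this section we prove the following theorem.

\begin{theorem}\label{thm:local}
Let $c\ge1$ be a constant and let $1\le T\le n^{\delta/2000}$. Let $\A$ be a radius-$T$ algorithm for a node-edge-checkable problem $\Pi$. Suppose that $\A$ fails with probability at most $p$ on every tree with at most $n$ nodes, degrees at most $\Delta$, and distinct IDs from $[Nn^2]$. Then a non-uniform component-stable low-space \mpc algorithm solves $\Pi$ on forests in $O(\log T)$ rounds and $O(n)$ words, with failure probability $O(n^2(p+n^{-c}))$. If $\A$ is deterministic and always correct, so is the \mpc algorithm.
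\end{theorem}

\subsection{High-level Overview of the Algorithm and Its Analysis}

We first define induced subforests $K_0\supseteq K_1\supseteq\dots\supseteq K_{k+1}=\emptyset$ of the input, where $k$ is a constant. A node leaves this sequence in one of two ways: it is \emph{settled}, or it belongs to a hanging tree called a \emph{twig}. Phase~I goes forward through the sequence. It replaces twigs by gadgets and evaluates $\A$ at settled nodes. Phase~II goes backward and labels the twigs. We prove correctness first and give the \mpc implementation afterwards.

The parameters are
\begin{gather*}
s=\lceil n^{\delta/100}\rceil,\qquad k=\lfloor200/\delta\rfloor+1,\qquad \eta=n^{-c},\qquad t=2T+2,\\
\rho=2kt,\qquad c_i=3\rho-it\quad(0\le i\le k),\qquad R=6\rho,\qquad L=R^5 .
\end{gather*}
Thus $5\rho/2\le c_i\le3\rho$, $R=O(T)$ and $L=O(n^{\delta/400})$. In particular, $(\rho+1)R\le\sqrt s$.

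\subsection{The Decomposition}

For a node $v$ of a forest, let $\lambda_r(v)$ be the minimum, over the branches at $v$, of the number of nodes of $B(v,r)$ outside that branch. For isolated $v$, let $\lambda_r(v)=1$.

\begin{lemma}\label{lem:light}
In a forest with $m$ nodes, the following hold.
\begin{enumerate}
\item[(a)] Passing to a subforest does not increase $\lambda_r(v)$.
\item[(b)] $\sum_v\lambda_r(v)\le(r+1)m$.
\item[(c)] If $\lambda_{2r}(v)<s$ for all $v$, then every ball of radius $jr$ has at most $(2s)^j$ nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. For (b), root the forest. Then $\lambda_r(v)$ is at most the number of descendants of $v$ within distance $r$, including $v$. Each node is counted at most $r+1$ times. For (c), suppose that a ball of radius $r$ has at least $2s$ nodes, and let $z$ be its centroid. The ball lies in $B(z,2r)$, and at least half of it lies outside any given branch at $z$. So $\lambda_{2r}(z)\ge s$, a contradiction. Induction on $j$ finishes the proof.
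\end{proof}

\paragraph{Iteration $0$ (preprocessing).}
Components with at most $2L$ nodes receive their lexicographically first solution. Let $K_0$ be the rest of the input. Call a branch \emph{small} if it has at most $L$ nodes. Two small branches cannot cover a component of $K_0$, so they are nested or disjoint. The maximal small branches are the \emph{twigs} of iteration $0$. The node at which a twig hangs is its \emph{owner}. An owner lies in no small branch, since such a branch would either properly contain the twig or be its complement. Delete the twigs to obtain $K_1$, and put $d_0(v)=0$ for all $v$.

\paragraph{Iteration $i$, for $1\le i\le k$.}
\begin{enumerate}
\item The set $Z_i$ of \emph{anchors} consists of the nodes with $\lambda_\rho\ge s$ in $K_i$. Let $d_i(v)$ be the distance from $v$ to $Z_i$ in $K_i$, possibly infinite.
\item Let $U_i$ be the subforest of $K_i$ induced by the nodes with $d_i\le c_i$. The other nodes of $K_i$ are \emph{settled}.
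\item Every component of $U_i$ contains an anchor. In each component take the smallest subtree containing all its anchors. The union of these subtrees is the \emph{hull} $P_i$.
\item Every component of $U_i-P_i$ hangs by one edge from a hull node $x$. If $d_i(x)\le\rho$, this component is a \emph{twig} with \emph{owner} $x$.
\item Delete the twigs from $U_i$ to obtain $K_{i+1}$.
\end{enumerate}
The path from a node of $U_i$ to a nearest anchor stays in $U_i$. Hence each component in step~4 lies within distance $c_i$ of its node $x$.

\begin{lemma}\label{lem:decomp}
For $1\le i\le k$, we have $\beta(K_i)\le3n/L$, $|P_i|\le n/\sqrt s$, and $d_{i-1}\le d_i$ on $K_i$. Moreover, $K_{k+1}$ is empty.
\end{lemma}
\begin{proof}
A leaf of $K_1$ together with its twigs forms a branch that is not small. These branches are disjoint, so $K_1$ has at most $n/L$ leaves. This gives the bound on $\beta$. Lemma~\ref{lem:light}(a) gives $Z_1\supseteq Z_2\supseteq\cdots$, and hence $d_{i-1}\le d_i$.

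Take a breadth-first forest of $U_i$ grown from $Z_i$. It has $|Z_i|$ trees, so it omits at most $|Z_i|$ edges of $U_i$. For each omitted edge, take the paths from its two ends to their roots. These edges and paths connect all anchors of each component. Therefore $|P_i|\le(2c_i+1)|Z_i|\le R|Z_i|$. Lemma~\ref{lem:light}(b) gives $|Z_i|\le(\rho+1)n/s$, and the bound on $|P_i|$ follows.

For $z\in Z_i$, the ball $B(z,\rho)$ in $K_{i+1}$ lies in $P_i$. Indeed, a path of length at most $\rho$ from $z$ can leave the hull only by entering a twig. Applying Lemma~\ref{lem:light}(b) to $P_i$, we get for $i<k$
\[
|Z_{i+1}|\le(\rho+1)|P_i|/s\le|Z_i|/\sqrt s .
\]
Thus $|Z_k|\le n/s^{k/2}<1$, and all nodes of $K_k$ are settled.
\end{proof}

\subsection{Templates}

In our virtual trees, IDs are triples in $\{0,\dots,k+1\}\times[N]\times[n]$, encoded in $[Nn^2]$. The first coordinate is the \emph{generation}. An input node $v$ has ID $(0,\ID(v),1)$. IDs are \emph{locally distinct} if any two nodes within distance $t$ have different IDs. A \emph{network} is an input-labeled tree with at most $n$ nodes, degrees at most $\Delta$, and locally distinct IDs.

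\begin{lemma}\label{lem:network}
On a network with uniform random strings, $\A$ fails with probability at most $np$.
\end{lemma}
\begin{proof}
The ball $B(v,T+1)$ is itself a tree with distinct IDs. In it, $v$ and its neighbors have the same $T$-balls as in the network. So a constraint at $v$ or on an incident edge fails with probability at most $p$.
\end{proof}

\begin{definition}
An \emph{$i$-template} is a rooted input-labeled tree with at most $n$ nodes and degrees at most $\Delta$, with the following data.
\begin{itemize}
\item Nodes of depth more than $t$ are \emph{deep}. They have locally distinct IDs of generation at most $i$. The other nodes have no IDs.
\item Some nodes of depth more than $t+T$ are \emph{marked}.
\end{itemize}
\end{definition}

By a branch of a template we mean a branch at its root. The $T$-ball of a marked node consists of deep nodes of its own branch. So once the non-root nodes have random strings, the output of $\A$ at every marked node is defined.

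The \emph{crown} of a branch consists of its nodes that are neither marked nor below a marked node. Consider labelings of the edges that touch the crown. Call one \emph{valid} if it satisfies the constraints of these edges and of the crown nodes, and agrees with $\A$ on the half-edges at marked nodes. The \emph{type} of the branch is the set of labels that valid labelings give to the half-edge at the root. Without marks, this is the earlier definition. The \emph{profile} of a template is the profile of its branches. Under uniform strings, different branches have independent types.

The next lemma is a version of the moment matching results of~\cite{DKT15,DKS16}. Appendix~\ref{app:sig} gives a short proof of the form that we need.

\begin{lemma}\label{lem:sig}
There is a map $\sigma$ from distributions on types to integer vectors of $\poly\log n$ bits with the following property. Suppose that $m,m'\le n$ and $\sum_{j\le m}\sigma(\mu_j)=\sum_{j\le m'}\sigma(\nu_j)$. Then $m=m'$. Moreover, the profile of independent samples from the $\mu_j$ and the profile of independent samples from the $\nu_j$ are within total variation distance $\eta$.
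\end{lemma}

The \emph{signature} of a template is $\sum_j\sigma(\mu_j)$, where $\mu_j$ is the distribution of the type of its $j$th branch under uniform strings. For each $i$ and each signature that occurs, fix an $i$-template with that signature and as few nodes as possible. Call it \emph{canonical}.

Let $x$ be an input node, $\sigma$ the signature of an $i$-template, and $\pi$ a profile. The \emph{gadget at $x$ with description $(i,\sigma,\pi)$} is obtained from the canonical $i$-template with signature $\sigma$ as follows.
\begin{enumerate}
\item Identify the root with $x$.
\item Give the $j$th non-root node that is not deep the ID $(i+1,\ID(x),j)$.
\item Draw strings for the non-root nodes uniformly, conditioned on the profile being $\pi$. If $\pi$ cannot occur, use all-zero strings and call the gadget \emph{faulty}.
\end{enumerate}
For now, assume that all machines share a random table $\omega$. It contains a string for every possible input ID and a sample for step~3 for every tuple $(i,\ID(x),\sigma,\pi)$, all independent. A machine can then reconstruct a gadget, including its strings, from $\ID(x)$ and the description. We remove this assumption in Section~\ref{sec:finish}.

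\subsection{Phase I (replacing twigs)}

For each component $C$ of $K_i$, we define a tree $W_C$ with strings, its \emph{host}. It contains $C$ as a subtree, and some nodes of $C$ carry a gadget in it. Hosts are used in the analysis and are never stored. A component of $K_0$ is its own host and has no gadgets.

Let $C'$ be a component of $K_{i+1}$, contained in the component $C$ of $K_i$. For every $x\in C'$ that owns a twig of iteration $i$, define a rooted tree $H_x$. It consists of the root $x$, the current gadget of $x$ if there is one, and the \emph{entire} branch of $W_C$ at $x$ through the top node of each of these twigs. Erase the IDs at depth at most $t$. The marked nodes of $H_x$ are
\begin{itemize}
\item the marked nodes in the gadgets of $x$ and of the nodes of these twigs, and
\item the nodes settled in iteration $i$ that are adjacent to these twigs.
\end{itemize}
We check below that $H_x$ is an $i$-template. The \emph{type of a twig} is the type of its branch of $H_x$ under the strings of $W_C$. Let $\sigma_x$ be the signature of $H_x$, and let $\pi_x$ be its profile under these strings. We obtain $W_{C'}$ from $W_C$ by replacing $H_x$, for every such $x\in C'$, with the gadget at $x$ with description $(i,\sigma_x,\pi_x)$.

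The sets $H_x-x$ are disjoint from $C'$ and from each other, because $C'$ is connected and $W_C$ is a tree. Different components $C'$ inside $C$ get separate hosts, each made from its own copy of $W_C$.

Call $v\in C$ \emph{complete} if each of its neighbors in $W_C$ lies in $C$ or in the gadget of $v$.

\begin{lemma}\label{lem:host}
Let $C$ be a component of $K_i$.
\begin{enumerate}
\item[(a)] $W_C$ is a network whose IDs have generation at most $i$. Apart from its strings, it does not depend on $\omega$. Every $H_x$ formed from it is an $i$-template.
\item[(b)] If $i\ge1$, every $v\in C$ with $d_{i-1}(v)<c_{i-1}$ is complete.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $i$. Suppose that the first two claims of (a) hold for $W_C$, as they do for $i=0$. Old marks have depth more than $t+T$ in their gadgets, and so also in $H_x$. A new mark $u$ has $d_i(u)=c_i+1$, while $d_i(x)\le\rho$. Its depth is thus more than $3\rho/2>t+T$. Hence $H_x$ is an $i$-template.

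Now consider $W_{C'}$. The signatures do not depend on $\omega$. Since $H_x$ has signature $\sigma_x$, the canonical template has no more nodes than $H_x$. By Lemma~\ref{lem:sig}, its root has the same degree. So the size and degree bounds persist. The IDs of generation $i+1$ are unique in $W_{C'}$. A deep node of a new gadget is at distance more than $t$ from $x$ and from every node outside that gadget. Hence the IDs are locally distinct. This proves (a).

Part (b) holds for $K_1$, where only twigs have been removed. Let $i\ge1$ and let $v\in K_{i+1}$ have $d_i(v)<c_i$. Then $d_{i-1}(v)<c_{i-1}$ by Lemma~\ref{lem:decomp}, so $v$ was complete in $K_i$. All its neighbors in $K_i$ lie in $U_i$. Each of them stays in $K_{i+1}$ or is the top node of a twig owned by $v$. So $v$ remains complete.
\end{proof}

In particular, twig nodes are complete in their iteration. The crown of a twig's branch in $H_x$ therefore consists of the twig and the crowns of the gadget branches at its nodes.

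For $v$ in a component $C$ of $K_i$, let $\out_i(v)$ be the output of $\A$ at $v$ in $W_C$, restricted to the half-edges that do not enter the gadget of $v$. These are exactly the input half-edges at $v$ that do not enter a twig owned by $v$ from an iteration before $i$.

\begin{lemma}\label{lem:view}
Let $i\ge1$ and $v\in K_i$.
\begin{enumerate}
\item[(a)] If $d_{i-1}(v)<c_{i-1}-T$, then the $T$-ball of $v$ in its host is contained in the union of its $T$-ball in $K_i$ and the gadgets of the nodes of that ball.
\item[(b)] Otherwise, $i\ge2$, $d_{i-1}(v)>T$, and $\out_i(v)=\out_{i-1}(v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), every node of the $T$-ball in $K_i$ is complete by Lemma~\ref{lem:host}(b). In case (b), $d_{i-1}(v)\ge c_{i-1}-T>\rho+T$, so $i\ge2$. The owners of iteration $i-1$ have $d_{i-1}\le\rho$, so those in the component of $v$ are at distance more than $T$ from $v$. Every change to the host lies behind such an owner. Thus the $T$-ball of $v$ is unchanged.
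\end{proof}

Call $\omega$ \emph{good} if no gadget is faulty and $\A$ is correct on every host.

\begin{lemma}\label{lem:good}
The table $\omega$ is good with probability $1-O(n^2(p+\eta))$. If $\A$ is deterministic and always correct, then $\omega$ is always good.
\end{lemma}
\begin{proof}
We claim that the strings on the host of a component of $K_i$ are within total variation distance $in\eta$ of uniform. This is clear for $i=0$.

Consider the step from $W_C$ to $W_{C'}$, and suppose first that the strings on $W_C$ are exactly uniform. The profile $\pi_x$ depends only on the strings on $H_x-x$. So the profiles $\pi_x$ and the surviving strings are mutually independent. If each $\pi_x$ had the profile distribution of its canonical template, the conditional sampling would give exactly uniform strings on $W_{C'}$. By Lemma~\ref{lem:sig}, each $\pi_x$ is within distance $\eta$ of that distribution. The strings on $W_{C'}$ are therefore within distance $n\eta$ of uniform. The step uses fresh entries of $\omega$, so it does not amplify an earlier deviation from uniformity. This proves the claim.

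There are $O(n)$ hosts and $O(n)$ gadgets. By Lemma~\ref{lem:network}, $\A$ fails on a given host with probability at most $np+kn\eta$. A given gadget is faulty with probability at most $\eta+kn\eta$. A union bound proves the first statement.

In the deterministic case, all distributions are point masses, and two point masses at distance at most $\eta<1$ coincide. So no gadget is faulty, and Lemma~\ref{lem:network} applies with $p=0$.
\end{proof}

\subsection{Phase II (restoring twigs)}

For $i=k,k-1,\dots,0$, we label the half-edges at the nodes that left in iteration $i$.
\begin{enumerate}
\item A settled node $v$ writes $\out_i(v)$. It labels the half-edges that enter its twigs by a split, using the types of these twigs.
\item Consider a twig of iteration $i$. Its owner left later, and has already labeled its half of the connecting edge with a member of the twig's type. The twig's settled neighbors in $K_i$ were labeled in step~1. The twig chooses labels for its half-edges in $K_i$, and for each of its nodes a split for the older twigs owned by that node. It takes the lexicographically first choice that satisfies the constraints of its nodes and of its incident edges in $K_i$.
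\end{enumerate}

\begin{lemma}\label{lem:correct}
If $\omega$ is good, all these choices exist, and the result is a solution of $\Pi$.
\end{lemma}
\begin{proof}
No gadget is faulty. By induction over the iterations, the branches of the gadget at a node are in a type-preserving bijection with all twigs that the node has owned so far.

Let $v$ be settled. The output of $\A$ on its host is correct, and it restricts to a valid labeling of each branch of the gadget of $v$. So $\A$ gives the half-edge entering that branch a label in its type. Transferring these labels along the bijection gives a split for $v$.

Now consider a twig. The label chosen by its owner lies in its type, so it extends to a valid labeling of the corresponding branch of $H_x$. At each marked settled neighbor $u$, this labeling agrees with $\out_i(u)$, which is what $u$ wrote. At each twig node, it restricts to valid labelings of the gadget branches, and the bijection again gives a split. So the choice in step~2 exists.

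All node constraints hold by construction. Consider an edge $vw$, and let $i$ be the first iteration in which one of its ends leaves. Then $vw$ is an edge of $K_i$. If an end lies in a twig of iteration $i$, step~2 enforces the edge constraint.

Otherwise, we may assume that $w$ is settled in iteration $i$, and that $v$ is either settled in iteration $i$ or stays in $K_{i+1}$. If it stays, then $d_i(v)=c_i$, so $d_{i+1}(v)>c_{i+1}$. Thus $v$ is settled in iteration $i+1$, and $\out_{i+1}(v)=\out_i(v)$ by Lemma~\ref{lem:view}(b). In both cases, the two labels on $vw$ come from a correct run of $\A$ on one host.
\end{proof}

\subsection{Implementation in the \mpc Model}

We use two deterministic subroutines, proved in Appendix~\ref{app:explore}. In both, $F$ is a forest with $O(n)$ nodes, whose nodes and half-edges carry records of $O(1)$ words.

\begin{lemma}\label{lem:near}
Let $2\le b\le n^{\delta/30}$, and suppose that $F$ has degrees at most $b$. In $O(\log b)$ rounds and $O(n)$ words, we can assign the nodes to machines so that the machine of each node $u$ holds the first $b$ nodes of every branch at $u$, with their edges and records. Nodes are ordered by distance from $u$ and then by name; smaller branches are held in full.
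\end{lemma}

\begin{lemma}\label{lem:explore}
Let $2\le R\le n^{\delta/40}$, and suppose that $\beta(F)R^5=O(n)$. In $O(\log R)$ rounds and $O(n)$ words, we can do the following.
\begin{enumerate}
\item[(a)] Compute $\lambda_R(v)$ for every $v$.
\item[(b)] If every ball of radius $3R$ has at most $n^{\delta/2}$ nodes, evaluate at every $v$ any given function of $B(v,R)$ and its records. The value may have $O(1)$ words for $v$ and for each half-edge at $v$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:implement}
Given access to $\omega$, the decomposition and both phases can be implemented in $O(\log T)$ rounds and $O(n)$ words.
\end{lemma}
\begin{proof}
We maintain $K_i$ and the descriptions of its gadgets. In each iteration $i\ge1$, we also compute $\out_i(v)$ for all $v$ with $d_i(v)>T$, which includes the settled nodes. Since $k$ is constant, it suffices to bound the cost of one iteration.

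\emph{Iteration $0$.} Record the degree of every node, set aside the nodes of degree more than $2L$, and apply Lemma~\ref{lem:near} with $b=2L$. The recorded degrees show whether a branch has been seen in full. So each node learns whether its component has at most $2L$ nodes, and whether it is the top node of a small branch. The nodes with neither property form $K_1$. The top node of each twig holds the twig and computes its type. There are no marks, so $\sigma_x$ is determined by $\pi_x$, and each description takes $O(1)$ words.

\emph{Making balls small.} Let $i\ge1$. Since $\beta(K_i)R^5\le3n$, Lemma~\ref{lem:explore}(a) with radius $\rho$ finds $Z_i$. Form $F_i$ from $K_i$ by replacing each anchor with one leaf copy for each of its edges to a non-anchor. A copy carries the name and ID of the anchor, but not its gadget description. Each component of $F_i$ is isomorphic to a subtree of $K_i$, and leaves have $\lambda_\rho=1$. Hence $\lambda_\rho<s$ throughout $F_i$. By Lemma~\ref{lem:light}(c), its balls of radius $3R=36(\rho/2)$ have at most $(2s)^{36}=O(n^{0.36\delta})$ nodes.

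Descriptions created after iteration $0$ have $\poly\log n$ words. They belong to hull nodes, so there are at most $kn/\sqrt s$ of them. Store each such description at a non-anchor in auxiliary leaves attached to that node, one indexed word per leaf. Balls grow by a factor $\poly\log n$ and stay below $n^{\delta/2}$ nodes. The size of $F_i$ and $\beta(F_i)$ grow by $n\poly\log n/\sqrt s=O(n/L)$. So Lemma~\ref{lem:explore}(b) applies to $F_i$.

\emph{The iteration.} We call Lemma~\ref{lem:explore}(b) once for each of the following steps, adding the results to the records.
\begin{enumerate}
\item Each node computes $d_i$ or learns that it exceeds $R$. This identifies $U_i$.
\item Each non-anchor $v\in U_i$ decides whether it is in the hull. It is in the hull exactly if two different branches at $v$ contain an anchor reachable inside $U_i$ within distance $2c_i+1\le R$. For necessity, follow a hull path from $v$ until it meets an anchor or has made $c_i+1$ steps. In the second case, a nearest anchor of the node reached is within a further $c_i$ steps, and lies in the same branch.
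\item Each node of $U_i-P_i$ finds the hull node from which its component hangs, at distance at most $c_i$. This identifies the twigs, their top nodes and their owners.
\item Each node with $d_i(v)>T$ computes $\out_i(v)$. Its $T$-ball in $K_i$ has no anchor, and so is present in $F_i$. By Lemma~\ref{lem:view}, it can either reconstruct its $T$-ball in the host and run $\A$, or copy its value from iteration $i-1$.
\item The top node of each twig computes the type of the twig, and also the distribution of this type under uniform strings. Both are determined by the twig, its incident edges, the gadgets of its nodes, and the host $T$-balls of its settled neighbors $u$. These neighbors satisfy $d_{i-1}(u)\le d_i(u)=c_i+1<c_{i-1}-T$, so Lemma~\ref{lem:view}(a) applies to them, and their $T$-balls in $K_i$ have no anchor. All the data thus lies within distance $c_i+T+1\le R$ of the top node in $F_i$.
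\end{enumerate}
Each owner $x$ obtains $\sigma_x$ and $\pi_x$ by adding the contributions of its new twigs and of its old gadget. The contribution of a twig is encoded in $O(1)$ words, since $\sigma(\mu)$ depends only on a rounding of $\mu$ to $O(\log n)$ bits (Appendix~\ref{app:sig}). Group the twigs of each owner into blocks of size $\lceil n^{\delta/4}\rceil$, with at most one smaller block. Add the contributions within each block, and then add the block sums along a tree of constant depth. There are $O(n/\sqrt s+n^{1-\delta/4})$ blocks, so the vectors fit in $O(n)$ words.

\emph{Phase II.} Each twig, with its incident edges in $K_i$, fits on a machine, because its top node has already seen it. Its nodes know the name of that top node, so we can gather the twig by sorting. Each node brings the profile of the older twigs that it owns. Choosing and applying the splits takes $O(1)$ rounds.
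\end{proof}

\subsection{Proofs of Theorems~\ref{thm:local} and~\ref{thm:main}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Lemmas~\ref{lem:good}, \ref{lem:correct} and~\ref{lem:implement} give the claimed bounds when $\omega$ is available. If $\A$ is deterministic, $\omega$ is empty.

Otherwise, we apply Newman's argument~\cite{New91}. The output is a function of the input and $\omega$, and there are $2^{O(n\log n)}$ inputs. Draw $\lceil n^{2c+2}\rceil$ independent tables. For a fixed input, Hoeffding's inequality shows that the fraction of failing tables exceeds the failure probability by more than $n^{-c}$ with probability at most $e^{-2n^2}$. So some list of tables avoids this event for all inputs. Build this list into the machines' functions. The shared seed is an index into it and has $O(\log n)$ bits.

The decomposition, the hosts and the choices in Phase~II are defined within each component, with ties broken by IDs. They depend on nothing else except $n$, $\Delta$ and $\omega$. The subroutines only compute these objects. Hence the algorithm is component-stable.
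\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the given \local algorithm for the ID space $[Nn^2]$ and, if it is randomized, for failure probability $n^{-c}$ with $c$ a large constant. Let $T$ be its radius. If $T\le n^{\delta/2000}$, apply Theorem~\ref{thm:local}. Otherwise $\log n=O(\log T)$. Every component has a solution, because the algorithm succeeds on it with positive probability, so Lemma~\ref{lem:high} applies. None of the round or memory estimates involves $\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
For MIS and $2$-ruling sets, each node writes its distance to the set on all its half-edges, and each node outside the set flags an edge to a closer neighbor. For matching, each half-edge states whether its edge is matched and whether its node is matched. These are node-edge-checkable formulations, and the extra labels cost $O(1)$ \local rounds.

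With high probability, a $2$-ruling set of a tree can be computed in $O(\log\log n)$ \local rounds~\cite[Theorem~1]{BMU25}. An MIS of any graph can be computed in $O(\log\Delta)+\poly\log\log n$ rounds~\cite{Gha16,RG20}, and so can a maximal matching, through the line graph. Replacing $n$ by a power of $n$ changes these bounds by constant factors. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Limits of the Speedup}\label{sec:limits}

We use the 1 vs.\ 2 cycle conjecture~\cite{RVW18,GKU19} in the following form. Fix any constant $\delta'<1$, and consider a possibly non-uniform algorithm with $\poly(m)$ machines of $O(m^{\delta'})$ words. For all large even $m$, it needs $\Omega(\log m)$ rounds to distinguish one cycle of length $m$ from two cycles of length $m/2$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $C$ be a tree with at most $n$ nodes, degrees at most $\Delta<n$, and IDs from $[n^c]$. Let $M(C,v)$ be the output at $v$ when $C$ is a component of a forest with $n^c$ nodes and maximum degree $\Delta$. By component-stability, this is well defined, and $M(C,\cdot)$ is a solution on $C$.

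Let $D$ be the largest distance between a node $v$ and a leaf $w\ne v$ of such a tree $C$ with $M(C,v)\ne M(C-w,v)$. Deleting distant leaves one at a time shows that always $M(C,v)=M(B(v,D),v)$. So $\Pi$ has a radius-$D$ algorithm. It remains to prove $\log D=O(h)$, where $h=h(n^c,\Delta)$. We may assume $D\ge3$. Fix a witness $C$ with its path $v=v_0,\dots,v_D=w$, and let $m$ be the largest even integer not exceeding $n^{c-1}/4$.

Let $\psi$ be a permutation of $[2m]$, let $e<D$, and let $X\subseteq[2m]$. Take $2m$ copies of $C-w$, with the IDs of $C$ and distinct names. For each $j<e$, reroute the edges $v_jv_{j+1}$ so that they lead from copy $a$ to copy $\psi(a)$. Attach $w$ in the copies indexed by $X$. Add a star of degree $\Delta$, and add isolated nodes to reach $n^c$ nodes. The component of $v_0$ in copy $a$ is $C$ if $\psi^e(a)\in X$, and is $C-w$ otherwise. The output at that node distinguishes these cases. Using one set $X$ for each bit position, in parallel, we compute $\psi^e$ in $O(h)$ rounds. For large $c$, the local memory $O(n^{c\delta})$ is $O(m^{(1+\delta)/2})$.

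Two permutations can be composed in $O(1)$ rounds. Horner's rule in base $D-1$ therefore computes $\psi^{m/2}$ in $O(h\log m/\log D)$ rounds. Given a cycle instance, let $\psi$ map each of its $2m$ directed edges to the next one along its cycle. Then $\psi^{m/2}$ is the identity exactly if there are two cycles. The conjecture gives $h=\Omega(\log D)$.
\end{proof}

The next proposition explains why we do not allow arbitrary constraints of constant radius. It also shows that free local computation does not by itself give a speedup.

\begin{proposition}\label{prop:radius}
There is a problem on forests of unbounded degree, with one output bit per node, that can be solved and verified in three \local rounds, but that no deterministic low-space \mpc algorithm with polynomially many machines solves in $n$ rounds, even non-uniformly.
\end{proposition}
\begin{proof}
Every node $v$ must output $\varphi(B(v,3))$, where $\varphi$ is a Boolean function of unlabeled rooted trees. Let $m=2^b$ and $n=4b^2m$. For $A\subseteq[b]$, let $S_A$ be the tree whose root has, for each $j\in A$, a child with $j$ leaves. Choose more than $m/2$ of the trees $S_A$ and join their roots to a new root. This gives at least $2^{m-2}$ non-isomorphic rooted trees of depth three. Pad each to $n$ nodes with isolated nodes, and fix its IDs and its placement on the machines.

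There are at least $2^{2^{m-2}}$ choices of $\varphi$ on these trees, and $m=\Theta(n/\log^2n)$. Let $S=n/\log^3n$. There are only $2^{2^{O(S)}}$ algorithms with $n$ rounds, $S$ bits per machine and at most $2^S$ machines. So for every large $b$, some choice of $\varphi$ defeats all of them. Different values of $b$ give different root degrees, so these choices combine into one function.
\end{proof}

\appendix

\section{Exploring a Forest}\label{app:explore}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
\emph{Cutting the forest.} Let $M=b^3$, and start with singleton clusters. A cluster is \emph{large} if it has at least $M$ nodes. It is \emph{active} if it is not large and has a neighboring cluster that is not large. Each active cluster points to such a neighbor. The clusters selected by Lemma~\ref{lem:thin} merge into their targets. A cluster formed in this way has at most $M+bM\cdot M\le2bM^2$ nodes.

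Inactive clusters stay inactive, so each step reduces the number of active clusters by at least a quarter. After $O(\log M)$ steps, $O(n/M)$ active clusters remain. Now every cluster that is neither large, active nor isolated joins an adjacent large cluster. Clusters then have at most $2bM^2(1+bM)\le4b^{11}$ nodes, and $O(n/M)$ of them are not isolated. The clusters form a forest, so there are $O(n/b^3)$ \emph{cut edges} between them.

\emph{Doubling.} For a directed cut edge $e=(u,v)$, consider the nodes of the branch at $u$ through $v$ whose path from $u$ has at most $2^j$ cut edges. Let $S_j(e)$ list the first $b$ of them, each with its parent, distance and number of cut edges. The cluster of $v$ computes $S_0(e)$.

Let $w\in S_{j+1}(e)\setminus S_j(e)$. Its path has more than $2^j$ cut edges. Let $e'=(u',v')$ be cut edge number $2^j+1$ on it. Since $u'$ precedes $w$, we have $u'\in S_j(e)$. Every candidate for $S_j(e')$ that precedes $w$ is also a candidate for $S_{j+1}(e)$ that precedes $w$. Hence $w\in S_j(e')$. So $S_{j+1}(e)$ can be computed from $S_j(e)$ and the lists of the at most $b^2$ cut edges leaving its nodes. This takes $O(1)$ rounds and $O(b^3)$ words per cut edge.

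After $\lceil\log_2b\rceil$ steps, each list holds the first $b$ nodes of its branch. Send each cluster to a machine, together with the lists of its outgoing cut edges. This takes $O(b^{13})=O(n^{\delta/2})$ words per cluster and $O(n)$ words in total, and includes all the required nodes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
We first solve both tasks on an $m$-node forest with $O(mR^4)$ words, and then remove the overhead. Isolated nodes are trivial. The first part is a variant of balanced exponentiation~\cite{BLMOU23,GLMPU23} that also computes exact neighborhood sizes.

\emph{Tables of paths.} For a power of two $r$, let $\hv_r(v)$ be a neighbor of $v$ whose branch contains the most nodes of $B(v,r)$. A path $(v_0,\dots,v_j)$ with $1\le j\le r$ is \emph{light} if $v_1\ne\hv_r(v_0)$. It is \emph{heavy} if $v_{a+1}=\hv_r(v_a)$ for all $a<j$. By Lemma~\ref{lem:light}(b), there are $\sum_v(\lambda_r(v)-1)\le rm$ light paths. At most one heavy path of each length starts at any node. The \emph{table for $r$} lists all light and heavy paths in full, with the light ones sorted by first node, length and second node. The table for $1$ is immediate. We construct the table for $2r$ from the table for $r$ in $O(1)$ rounds.

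For adjacent nodes $w,v$, the \emph{query} $(w,v,j)$ asks for all paths of length $j$ that start in $v$ and avoid $w$. Let $N_j(w,v)$ be their number. Every path of length at most $r$ is, in a unique way, a heavy path followed by a light path, where either part may be empty. Once the heavy part is fixed, the light part has a prescribed first node and length, and one forbidden second node. So for $j\le r$, the answer is described by $O(r)$ heavy prefixes, each with at most two intervals of the table. This gives $N_j(w,v)$ for all $j\le r$. Further, for $j\le r$,
\[
N_{r+j}(w,v)=\sum_{(v_0,\dots,v_r)}N_j(v_{r-1},v_r),
\]
where the sum is over the answers to $(w,v,r)$. Prefix sums over the table evaluate these sums without listing the answers. We now know $\hv_{2r}$.

The light paths for $2r$ are given by the queries $(w,v,j)$ with $v\ne\hv_{2r}(w)$ and $j<2r$. We list the answers for $j\le r$ directly. We then extend those of length $r$ by a second batch of queries. Every listed path gives a different light path for $2r$, so at most $2rm$ paths are listed. There are $O(r^2m)$ queries, each using $O(r^2)$ words in addition to its answers.

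Finally, let $(v_0,\dots,v_j)$ be heavy for $2r$, with $j\ge2$. Then $(v_{j-1},\dots,v_0)$ is light, because $\hv_{2r}(v_{j-1})=v_j\ne v_{j-2}$. So we find all heavy paths of length at least two by reversing each light path, extending it by one step and testing the result.

After $O(\log R)$ rounds, we reach $r\in[2R,4R)$. The numbers $N_j$ give $\lambda_R$, which solves (a).

\emph{Covering the balls.} Write $\hv=\hv_r$. Let $\Lambda(z)$ consist of $z$ and the ends of the light paths from $z$ of length at most $2R$. Put
\[
X(z)=\begin{cases}\Lambda(z)\cup\Lambda(\hv(z))&\text{if }\hv(\hv(z))=z,\\ \Lambda(z)&\text{otherwise.}\end{cases}
\]
These sets have total size $O(Rm)$. Each lies in a ball of radius $2R+1$, so under the hypothesis of (b) it fits on a machine.

Given $v$, let $z$ be the end of the longest heavy path from $v$ of length at most $R$. Then $B(v,R)\subseteq B(z,2R)$. If $\hv(\hv(z))=z$, then $X(z)$ contains $B(z,2R)$. Otherwise $\hv(z)$ is not the predecessor of $z$ on the path, so the path could be extended and must have length exactly $R$. The branch at $z$ through $\hv(z)$ then misses $B(v,R)$. In both cases $B(v,R)\subseteq X(z)$. The machine holding $X(z)$, with its edges and records, evaluates the function for $v$. This solves (b).

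\emph{Removing the overhead.} Call a node of degree at least three a \emph{junction}. Deleting the junctions from $F$ leaves disjoint paths. Record which nodes were adjacent to a junction, and apply Lemma~\ref{lem:near} to the paths with $b=2R$. Each node learns its distance to the nearest junction if it is at most $2R$. Each node at distance more than $R$ from all junctions learns its whole $R$-ball.

The $R$-balls of all other nodes lie in the subforest induced by the nodes within distance $2R$ of a junction. This subforest has $m\le(2R+1)\beta(F)$ nodes. On it, the algorithm above uses $O(\beta(F)R^5)=O(n)$ words.
\end{proof}

\section{Signatures}\label{app:sig}

\begin{proof}[Proof of Lemma~\ref{lem:sig}]
We use the Fourier approach of~\cite{DKS16}. Let $Q=\lceil4nq/\eta\rceil$. Round each distribution to a distribution whose entries are multiples of $1/Q$, moving it by at most $q/Q$ in total variation. This moves each of the two profile distributions by at most $\eta/4$. From now on, all distributions on types are rounded.

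Partition $[0,1]^q$ into $J=(8q)^q$ cells of side $1/(8q)$. Let $\kappa=O(\log n)$ be an integer, chosen below. The vector $\sigma(\mu)$ has one entry for each cell and each multi-index $\alpha\in\mathbb N_0^q$ with $|\alpha|\le\kappa$. The entry is $\prod_\tau(Q\mu(\tau))^{\alpha_\tau}$ if $\mu$ lies in the cell, and is $0$ otherwise. Since $q$ is constant, this vector has $\poly\log n$ bits.

Suppose that the two sums agree. The entries with $\alpha=0$ show that both families have the same number of members in each cell, so $m=m'$. Fix $\theta\in\mathbb R^q$ and put $\phi(\mu)=\sum_\tau\mu(\tau)e^{\mathrm i\theta_\tau}$. The characteristic functions of the two profiles at $\theta$ are $\prod_j\phi(\mu_j)$ and $\prod_j\phi(\nu_j)$.

Consider one nonempty cell. Let $a_1,\dots,a_r$ and $b_1,\dots,b_r$ be the values of $\phi$ on the members of the two families in it. These numbers have modulus at most $1$ and lie within $1/8$ of $a_1$. Since $\phi(\mu)^h$ is a polynomial of degree $h$ in $\mu$, we have $\sum_ja_j^h=\sum_jb_j^h$ for all $h\le\kappa$. There are three cases.
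\begin{itemize}
\item If $r\le\kappa$, Newton's identities give $\prod_ja_j=\prod_jb_j$.
\item If $r>\kappa$ and $|a_1|<1/2$, both products have modulus at most $(5/8)^\kappa$.
\item If $r>\kappa$ and $|a_1|\ge1/2$, write $a_j=a_1(1+u_j)$ and $b_j=a_1(1+v_j)$, where $|u_j|,|v_j|\le1/4$. The power sums of the $u_j$ and of the $v_j$ agree up to degree $\kappa$. By the power series of the logarithm,
\[
\xi=\sum_j\ln(1+u_j)-\sum_j\ln(1+v_j)
\quad\text{satisfies}\quad
|\xi|\le2n\sum_{h>\kappa}4^{-h}\le n4^{-\kappa}.
\]
If $4^\kappa\ge n$, the products differ by at most $|e^\xi-1|\le2n4^{-\kappa}$.
\end{itemize}
In every case, the products differ by at most $2n(5/8)^\kappa$. Multiplying over the cells, the characteristic functions differ by at most $2Jn(5/8)^\kappa$ at every $\theta$. By Fourier inversion, the same bound holds for the difference between the two probabilities of any one profile. There are at most $(n+1)^q$ profiles. Taking $\kappa$ to be a sufficiently large multiple of $\log n$ makes the total variation distance at most $\eta/2$. Adding the two rounding errors gives $\eta$.
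\end{proof}

\end{document}
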